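# Rank revealing bounds for QR with tournament pivoting: a short proof for block columns and a counterexample for block rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beaupère and Grigori state that QRTP, which selects $k$ columns of a matrix distributed on a $P_r\times P_c$ grid, reveals the singular values up to a factor independent of the entries. We show that this theorem is false whenever $k\ge2$ and $P_r\ge2$, so it cannot be proved at full strength. In the remaining cases, $P_r=1$ or $k=1$, we give a short proof with an improved constant. The same argument gives a weaker guarantee on the other grids. We also correct the reduction along the rows, sending more words but no more messages. The corrected algorithm attains the announced constant for $P_r\ge4$. For $P_r=2$ it is within a factor $kf$, where $f$ is the parameter of strong rank revealing QR. We assume exact arithmetic, grid dimensions that are powers of two, and blocks of rank at least $k$.

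## 1 Introduction

A rank $k$ approximation of $A\in\mathbb R^{m\times n}$, with $k<n$, can be obtained by projecting $A$ on the span of $k$ of its columns. If the permutation $\Pi$ moves these columns to the front, the quality of the approximation is read from

$$A\Pi=QR=Q\begin{bmatrix}R_{11}&R_{12}\\&R_{22}\end{bmatrix},\tag{1}$$

where $Q$ is orthogonal and $R_{11}\in\mathbb R^{k\times k}$. The aim is to have, for a moderate $F$,

$$1\le\frac{\sigma_i(A)}{\sigma_i(R_{11})}\le\sqrt{1+F^2(n-k)},\qquad 1\le\frac{\sigma_j(R_{22})}{\sigma_{k+j}(A)}\le\sqrt{1+F^2(n-k)},\tag{2}$$

for $1\le i\le k$ and $1\le j\le\min(m,n)-k$. These are called the spectrum preserving and kernel approximation properties.

The strong rank revealing QR factorization (strong RRQR) of Gu and Eisenstat [6] achieves $F=\sqrt kf$ for any $f>1$. To save communication, Demmel, Grigori, Gu and Xiang [3] apply it to blocks of columns and merge the selections along a tree. Beaupère and Grigori [1] call this strategy 1Dc-TP. They introduce an analogue for blocks of rows, 1Dr-TP, and combine the two into QRTP. Their main theorem [1, equation (5) and Section 4.1] asserts that QRTP with binary trees on $P=P_rP_c$ blocks satisfies (2) with

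$$F=\sqrt k\,f_{TP},\qquad f_{TP}=\sqrt P\,P_r\,k^{\log_2P}f^{\log_2P+1}.\tag{3}$$

Our aim was a simpler proof of this theorem. **The theorem is false as stated**, already for a $4\times3$ matrix, and no other constant makes it true. We prove the following instead.

- The theorem holds if and only if $P_r=1$ or $k=1$. In these cases $\sqrt P\,P_r$ can be replaced by $\sqrt{P_r(1+\log_2P)}$ (Theorem 4).
- On every grid, the first upper bound in (2) holds with the constant (3) once $\sigma_i(A)$ is replaced by $\sigma_{P_r(i-1)+1}(A)$. This index cannot be lowered (Theorem 5).
- For $k\ge2$, a corrected row reduction restores all of (2). The constant is (3) if $P_r\ge4$, and at most $kf$ times larger if $P_r=2$ (Corollary 2).

The closest earlier work is [3, Section 2.3], extended to general trees in [1, Theorem 3]. It is the only earlier proof of the case $P_r=1$ that we know. It expresses the blocks $R_{12}$ and $R_{22}$ of a merged factorization through those of the children, and estimates the resulting terms. We take from [3] condition (4) below and the comparison of the smallest singular values of a child and its parent. We rewrite (4) in the semidefinite order, where a merge only adds $k$ inequalities and no factorization has to be formed. Dominating the matrices $aa^T$ in this order by a selected subset is the idea behind spectral spanners [7], and the quantity we bound is a variant of a ridge leverage score [2]. We are not aware of an earlier report of the counterexample.

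Section 2 contains the short proof. Section 3 shows why 1Dr-TP fails and corrects it. Section 4 treats two-dimensional grids, and Section 5 discusses communication.

## 2 Notation and tournament pivoting on blocks of columns

### 2.1 Notation

- $A[K,J]$ is the submatrix with rows $K$ and columns $J$. Its rows and columns keep their indices from $A$.
- $[A_1;A_2]$ is a vertical concatenation, $\mathcal I$ is an identity matrix, and $C^+$ is the pseudoinverse of $C$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\gamma_j(A)$ is the norm of column $j$.
- Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order and padded with zeros. Inequalities such as (2) are read with denominators cleared.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite. This relation passes to principal submatrices and implies $\lambda_i(X)\le\lambda_i(Y)$.

### 2.2 Background on strong RRQR

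A *selection* is a submatrix $C=A[:,I]$ made of $k$ independent columns. We say that it *has bound* $F\ge1$ if the factorization (1) satisfies

$$\gamma_j^2(R_{11}^{-1}R_{12})+\gamma_j^2(R_{22})/\sigma_k^2(R_{11})\le F^2\qquad(1\le j\le n-k).\tag{4}$$

Given $f>1$ and a matrix of rank at least $k$, strong RRQR [6, Algorithm 4] returns a selection such that, for all $i$ and $j$,

$$(R_{11}^{-1}R_{12})_{ij}^2+\|R_{11}^{-1}[i,:]\|^2\,\gamma_j^2(R_{22})\le f^2.$$

Summing over $i$ shows that this selection has bound $\sqrt kf$. We use no other property of strong RRQR.

To a selection $C$ we attach the positive definite matrix

$$M(C)=CC^T+\sigma_k^2(C)(\mathcal I-CC^+)=Q\begin{bmatrix}R_{11}R_{11}^T&\\&\sigma_k^2(R_{11})\mathcal I\end{bmatrix}Q^T.$$

This is $CC^T$ with its zero eigenvalues raised to $\sigma_k^2(C)$. Hence $\lambda_i(M(C))=\sigma_i^2(C)$ for $i\le k$, and

$$CC^T\preceq M(C),\qquad \sigma_k^2(C)\mathcal I\preceq M(C)\preceq CC^T+\sigma_k^2(C)\mathcal I.\tag{5}$$

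The number $a^TM(C)^{-1}a$ equals $1$ if $a$ is a selected column. It equals the left side of (4) if $a$ is the $j$th unselected column. So $C$ has bound $F$ if and only if

$$aa^T\preceq F^2M(C)\quad\text{for every column }a\text{ of }A.\tag{6}$$

The next theorem is known. We include a proof for completeness, whose second half is the argument of [6].

**Theorem 1** ([6, Theorem 3.2], [3, Theorem 2.4]). *A selection with bound $F$ satisfies (2).*

*Proof.* The lower bounds follow from interlacing. Let $\beta=1+F^2(n-k)$. Adding (6) over the unselected columns to $CC^T\preceq M(C)$ gives $AA^T\preceq\beta M(C)$. This proves the first upper bound.

For the second, let $N=R_{11}^{-1}R_{12}$ and $t=\|R_{22}\|/\sigma_k(R_{11})$. Then

$$RW=\begin{bmatrix}tR_{11}&\\&R_{22}\end{bmatrix}\quad\text{for}\quad W=\begin{bmatrix}t\mathcal I&-N\\&\mathcal I\end{bmatrix}.$$

By the choice of $t$, we have $\sigma_j(R_{22})=\sigma_{k+j}(RW)\le\|W\|\,\sigma_{k+j}(A)$. Summing (4) over $j$ gives $\|W\|^2\le1+\|N\|^2+t^2\le\beta$. □

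### 2.3 Bounds along a reduction tree

A *tournament* is a rooted tree in which each node $v$ owns a submatrix $A[K_v,J_v]$. The root owns $A$. The children of a node partition its submatrix into blocks of columns (a 1Dc-TP step) or blocks of rows (a 1Dr-TP step).

The *candidates* at a leaf are all the columns of its submatrix. The candidates at any other node are the columns of its submatrix whose indices were selected by a child. Node $v$ makes a selection $C_v=A[K_v,I_v]$ with bound $\sqrt kf_v$ in the matrix of its candidates. The output $C$ is the selection at the root.

We assume throughout that each leaf has rank at least $k$. This is implicit in [1], whose hypotheses invert the local $R_{11}$. All the selections then exist.

**Theorem 2.** *In a tournament, let $u=v_0,v_1,\dots,v_d$ be the path from a leaf to the root, and let $K=K_u$. Every column $a$ of $A[K,J_u]$ satisfies*

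$$aa^T\preceq G_u^2\,M(C)[K,K],\qquad G_u^2=(d+1)\,kf_u^2\prod_{h=1}^dk^2f_{v_h}^2.$$

*Proof.* Write $C_h=C_{v_h}$, $s_h=\sigma_k^2(C_h)$, $M_h=M(C_h)[K,K]$ and $\alpha_h=k^2f_{v_h}^2$. For $h\ge1$, the $k$ columns of $B=A[K_{v_h},I_{v_{h-1}}]$ are candidates at $v_h$. Adding their inequalities (6) gives

$$BB^T\preceq\alpha_hM(C_h).\tag{7}$$

Since $C_{h-1}$ consists of rows of $B$, relations (5) and (7) give

$$s_{h-1}\le\sigma_k^2(B)\le\alpha_hs_h,\qquad M_{h-1}\preceq(BB^T)[K,K]+s_{h-1}\mathcal I\preceq\alpha_h(M_h+s_h\mathcal I).$$

Therefore

$$M_{h-1}+(h-1)s_{h-1}\mathcal I\preceq\alpha_h(M_h+hs_h\mathcal I).$$

Start from $aa^T\preceq kf_u^2M_0$ and apply this for $h=1,\dots,d$. Conclude with $s_d\mathcal I\preceq M_d$. □

**Corollary 1.**

(a) *If a tournament has only 1Dc-TP steps, its output has bound $\max_uG_u$.*

(b) *If $k=1$, the output of any tournament has bound $F$, where $F^2=\max_j\sum_{u:\,j\in J_u}G_u^2$ and $u$ runs over the leaves.*

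*Proof.* In (a) every leaf owns all the rows, so Theorem 2 gives (6).

In (b) we have $M(C)=\|C\|^2\mathcal I$, so Theorem 2 says that $\|A[K_u,j]\|^2\le G_u^2\|C\|^2$. Add this over the leaves that meet column $j$. □

For depth one, part (a) is exactly [1, Theorem 3]. For depth $d$, it is [1, equation (17)] with the factor $2^d$ reduced to $d+1$.

## 3 Tournament pivoting on blocks of rows

### 3.1 Failure of 1Dr-TP

When the rows are split, Theorem 2 gives only the diagonal blocks of (6). These do not imply (6) itself. Take $k=2$, $0<\varepsilon<\delta<1/(\sqrt2f)$, and

$$A=\begin{bmatrix}A_1\\A_2\end{bmatrix}=\left[\begin{array}{ccc}1&0&\delta\\0&\varepsilon&0\\\hline1&0&-\delta\\0&\varepsilon&0\end{array}\right].$$

In each block, columns $\{1,3\}$ are dependent, and columns $\{2,3\}$ produce the entry $\pm1/\delta$ in $R_{11}^{-1}R_{12}$. Both blocks must therefore select $\{1,2\}$, and this is the output. Ordinary column pivoting makes the same choice.

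The columns of $A$ are orthogonal, so its singular values are $\sqrt2$, $\sqrt2\delta$ and $\sqrt2\varepsilon$. Thus

$$\frac{\sigma_2(A)}{\sigma_2(R_{11})}=\frac{\sigma_1(R_{22})}{\sigma_3(A)}=\frac\delta\varepsilon,$$

which is unbounded. For $f=2$, $\delta=1/4$ and $\varepsilon=10^{-3}$, both ratios equal $250$. The bound announced by (2) and (3) is $\sqrt{1025}<33$.

The error lies in the proof of [1, Theorem 4]. There $\tilde Q_\ell$ is one block row of an orthogonal matrix. The substitution into equation (12) of that proof produces a factor $\tilde Q_\ell^T\tilde Q_\ell$, which is then dropped. This factor is a proper orthogonal projector, not the identity. In the example, each half of column 3 is a multiple of the same half of column 1, but the two multipliers differ.

### 3.2 A corrected reduction

The selected indices alone do not show that two blocks disagree. We therefore let each block send the first $k$ rows of its $R$ factor. Stacking local factors is the principle of TSQR [4] and of the distributed truncated SVD in [8]. Strong RRQR on a random compression of the rows is analysed in [5].

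**Algorithm 1.** Corrected reduction for blocks of rows

**Require:** $A=[A_1;\dots;A_p]$, rank $k$, parameter $f>1$

1. Apply strong RRQR to each $A_\ell$, obtaining indices $I_\ell$ and an orthogonal factor $Q_\ell$.
2. Write $Q_\ell^TA_\ell=[B_\ell;D_\ell]$, where $B_\ell$ has $k$ rows, and gather $B=[B_1;\dots;B_p]$.
3. Apply strong RRQR to $B$, obtaining indices $I$.

**Ensure:** the selection $C=A[:,I]$

**Theorem 3.** *Let $k,p\ge2$, and let each $A_\ell$ have rank at least $k$. The output of Algorithm 1 has bound $\sqrt kf'$ in $A$, where $f'=2\sqrt p\,k^2f^3$.*

*Proof.* Condition (4) is invariant under orthogonal transformations of the rows, so we may assume $A=[B;D]$ with $D=[D_1;\dots;D_p]$. Let $\sigma=\sigma_k(B[:,I])$, so that $0<\sigma\le\sigma_k(C)$.

Adding $k$ inequalities as in (7) gives $\sigma_k(B_\ell[:,I_\ell])\le\sigma_k(B[:,I_\ell])\le kf\sigma$. By (4), the columns of $D_\ell$ have norm at most $\sqrt kf\,\sigma_k(B_\ell[:,I_\ell])$. So the columns of $D$ have norm at most

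$$\eta=\sqrt{pk}\,f\cdot kf\sigma.$$

Let $a=[b;z]$ be a column of $[B;D]$. Step 3 gives $b=B[:,I]x+e$ with $\|x\|^2+\|e\|^2/\sigma^2\le kf^2$. In particular $\|x\|_1\le kf$. Since $a=Cx+[e;\,z-D[:,I]x]$, the two lower bounds on $M(C)$ in (5) give

$$\|M(C)^{-1/2}a\|\le\|x\|+\frac{\|e\|}\sigma+(1+kf)\frac\eta\sigma\le\sqrt{2k}\,f+\sqrt{pk}\,f\,(kf+k^2f^2).$$

This is at most $\sqrt kf'$, because $p\ge2$ and $1+kf\le k^2f^2$. □

## 4 QR with tournament pivoting on a 2D grid

Let $A$ be partitioned into $P_r\times P_c$ blocks $A_{rc}$ of rank at least $k$, where $P_r$ and $P_c$ are powers of two. QRTP is the tournament that applies binary 1Dr-TP within each block column and then binary 1Dc-TP. It uses strong RRQR with parameter $f$ at every node.

Every leaf has depth $d=\log_2P$. Thus $G_u=\sqrt k\,g$, where

$$g=\sqrt{d+1}\;k^df^{d+1}\le f_{TP}/P_r.\tag{8}$$

The inequality holds because $d+1\le2^d=P$.

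### 4.1 Spectrum preserving and kernel approximation properties

**Theorem 4.** *Fix $k$, $f>1$, and powers of two $P_r$ and $P_c$.*

(a) *If $P_r=1$ or $k=1$, QRTP satisfies (2) with $F=\sqrt{kP_r}\,g\le\sqrt kf_{TP}$ on every matrix whose blocks have rank at least $k$.*

(b) *If $P_r\ge2$ and $k\ge2$, there are matrices $A(\varepsilon)$ of a fixed size, with blocks of rank $k$, for which every run of QRTP gives*

$$\frac{\sigma_k(A)}{\sigma_k(R_{11})}\to\infty\quad\text{and}\quad\frac{\sigma_1(R_{22})}{\sigma_{k+1}(A)}\to\infty\qquad(\varepsilon\to0).$$

*Proof.* Part (a) follows from Corollary 1, Theorem 1 and (8).

For (b), fix $0<\delta<1/(\sqrt kf)$ and let $0<\varepsilon<\delta/\sqrt{P_r}$. Set

$$T=\operatorname{diag}(1,\dots,1,\varepsilon)\in\mathbb R^{k\times k},\qquad A_{rc}=\big[\,\underbrace{T\ \cdots\ T}_{P_r\text{ copies}}\ \ (-1)^r\delta e_1\,\big].$$

Since $k\ge2$, the unit vector $e_1$ is a column of $T$. If a leaf selected its last column, then $e_1$ would have the coefficient $\pm1/\delta$, which contradicts the bound $\sqrt kf$. So the last columns are all eliminated at the leaves. The output has rank $k$, hence it is $[T;\dots;T]$ up to the order of the columns. This gives $\sigma_k(R_{11})=\sqrt{P_r}\,\varepsilon$.

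The matrix $A$ has $k+1$ distinct columns, and they are mutually orthogonal because $\sum_r(-1)^r=0$. Each of the $k$ selected ones occurs $P$ times. The remaining one has norm $\sqrt{P_r}\,\delta$ and occurs $P_c$ times. Therefore

$$\sigma_k(A)=\sigma_1(R_{22})=\sqrt P\,\delta,\qquad\sigma_{k+1}(A)=\sqrt{PP_r}\,\varepsilon.$$

The two ratios are $\sqrt{P_c}\,\delta/\varepsilon$ and $\delta/(\sqrt{P_r}\,\varepsilon)$. □

The loss in (b) occurs at the leaves, so no other reduction tree avoids it, including the column-first strategy of [1]. The proof in [1] assumes that different block rows select disjoint sets. This does not help either, since block $A_{rc}$ may select the $r$th copy of $T$. With $P_c=1$ the example meets all the hypotheses of [1, Theorem 4], so by Theorem 1 it refutes that theorem too.

The unmodified algorithm keeps the following guarantee.

**Theorem 5.** *On every grid as above, with blocks of rank at least $k$, QRTP satisfies*

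$$\sigma_{P_r(i-1)+1}(A)\le\sqrt{1+kf_{TP}^2(n-k)}\;\sigma_i(R_{11})\qquad(1\le i\le k).$$

*For $2\le i\le k$, the ratio $\sigma_{P_r(i-1)}(A)/\sigma_i(R_{11})$ is unbounded on matrices of a suitable fixed size.*

*Proof.* Let $t=kg^2(n-k)\ge1$, and let $A_r=A[K,:]$ be a block row. Summing Theorem 2 over the unselected columns and using (5) gives

$$A_rA_r^T\preceq(1+t)M(C)[K,K].$$

By Cauchy interlacing, $\sigma_i^2(A_r)\le(1+t)\sigma_i^2(C)$. Now apply Weyl's inequality $\lambda_{i+j-1}(X+Y)\le\lambda_i(X)+\lambda_j(Y)$ repeatedly to $A^TA=\sum_rA_r^TA_r$. This gives

$$\sigma_{P_r(i-1)+1}^2(A)\le P_r(1+t)\sigma_i^2(C)\le(1+P_r^2t)\sigma_i^2(C),$$

and (8) yields the first assertion.

For the second, take $\delta$ as before and $0<\varepsilon<1$. With $e_r\in\mathbb R^{P_r}$, set

$$T=\operatorname{diag}(\mathcal I_{i-1},\varepsilon\mathcal I_{k-i+1}),\qquad A_{rc}=[\,T\ \ \ \delta e_r^T\otimes T\,].$$

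Selecting a column of $\delta T$ would produce a coefficient $1/\delta$, so every leaf selects its first $k$ columns. Hence $\sigma_i(R_{11})=\sqrt{P_r}\,\varepsilon$. But $A$ contains the submatrix $\delta\mathcal I_{P_r}\otimes T$, so $\sigma_{P_r(i-1)}(A)\ge\delta$. □

### 4.2 Corrected QRTP

*Corrected QRTP* applies Algorithm 1 to each block column, and then binary 1Dc-TP to the resulting selections.

**Corollary 2.** *Let $k\ge2$ and $P_r\ge2$, let the blocks have rank at least $k$, and put $d_c=\log_2P_c$. Corrected QRTP satisfies (2) with $F=\sqrt k\,\hat f$, where*

$$\hat f=2\sqrt{P_r(d_c+1)}\;k^{d_c+2}f^{d_c+3}.$$

*If $P_r\ge4$, then $\hat f\le f_{TP}$. If $P_r=2$, then $\hat f\le kf\cdot f_{TP}$.*

*Proof.* View the block columns as the leaves of a tournament of depth $d_c$. By Theorem 3 we may take $f_u=2\sqrt{P_r}\,k^2f^3$ at these leaves. Apply Corollary 1(a) and Theorem 1. The comparisons follow from $2\le P_r$, from $P_r(d_c+1)\le P$, and from $\log_2P=d_c+\log_2P_r$. □

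For $P_r=2$, the constant (3) can also be reached by moving more data. The two processors of each block column exchange half of their blocks, which turns the grid into a $1\times P$ grid. Theorem 4(a) then applies, provided the new blocks have rank at least $k$.

## 5 Communication cost of the correction

Along the critical path, Algorithm 1 needs $\log_2P_r$ messages to gather $B$ and $\log_2P_r$ messages to broadcast $I$. This does not exceed the $\log_2P_r\,(1+\log_2P_r)$ messages counted for 1Dr-TP in [1, Section 6]. The gather moves fewer than $kP_rn/P_c$ words along that path. The matrix $B$ is no larger than one block when $kP_r\le m/P_r$.

The word count in [1] does not depend on $n$. No deterministic correction can avoid such a dependence, as the case $k=2$ on a $2\times1$ grid shows. Give the two processors

$$A_1=\begin{bmatrix}x^T&0\\0&\varepsilon\end{bmatrix},\qquad A_2=\begin{bmatrix}y^T&0\\0&\varepsilon\end{bmatrix},\qquad x,y\in\{\pm1\}^{n-1},\quad x_1=y_1=1.$$

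Suppose an algorithm guarantees $\sigma_2(A)\le\mu\,\sigma_2(C)$, and fix $0<\varepsilon<1/\mu$. If $x\ne y$, then $\sigma_2(A)\ge\sqrt2$. A pair of columns containing no index $j$ with $x_j\ne y_j$ has $\sigma_2\le\sqrt2\varepsilon$. So the output contains such an index exactly when $x\ne y$.

The processors can then decide whether $x=y$ with $O(\log n)$ further bits. Deciding equality of two $N$-bit strings deterministically takes at least $N$ bits in the worst case [9, Chapter 1]. The algorithm must therefore exchange $n-O(\log n)$ bits on some input.

## 6 Conclusion

Written in the semidefinite order, the strong RRQR condition passes up a reduction tree by addition. This gives a short proof of the bounds of [1] for $P_r=1$ and for $k=1$, which are the only cases where they hold for all inputs. In the other cases a column can be redundant in every block row and still be essential to the whole matrix. Sending $k$ rows of each local $R$ factor removes this failure without increasing the number of messages. These are worst case results, and they do not contradict the experiments reported in [1].
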